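\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{On the Existence of UMVUEs in Problems of the Nile Type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kagan and Malinovsky proved that, when the minimal sufficient statistic has an ancillary component, a statistic is not a UMVUE if it has all moments, its polynomials are dense, and together with the ancillary it determines the sufficient statistic. We remove these hypotheses for large classes of location and scale families and identify the exceptions. For $n\ge2$ observations from any density that vanishes on a half-line, a nonconstant UMVUE exists if and only if the density is exponential. For an arbitrary density, the location parameter has a UMVUE if and only if the density is normal, log-gamma or exponential. For $n\ge3$ and a positive, mildly regular density, a nonconstant UMVUE of moderate growth exists if and only if the density is log-gamma, a normal density times a periodic function, or a lattice combination of normal densities. The growth restriction is void for power or exponential tails, so constants are the only UMVUEs in Cauchy, Student, logistic and Laplace samples. The two exceptional classes show that the hypotheses of Kagan and Malinovsky cannot be removed in general.
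\end{abstract}

\tableofcontents

\section{Introduction}

Fisher's problem of the Nile \cite{Fi} concerns a sample from the density $e^{-(x\theta+y/\theta)}$, $x,y>0$. Its minimal sufficient statistic $(\overline X,\overline Y)$ has the ancillary component $\overline X\,\overline Y$. The Lehmann--Scheff\'e theorem therefore says nothing about uniformly minimum variance unbiased estimators (UMVUEs). The same difficulty arises in most location and scale families.

Kagan and Malinovsky \cite{KM} considered an incomplete minimal sufficient statistic $T$, an ancillary $W=W(T)$, and the following conditions on a statistic $g=g(T)$.

\medskip
\noindent Condition 1. $E_\theta|g|^k<\infty$ for all $k$ and $\theta$.

\noindent Condition 2. For each $\theta$, the polynomials in $g$ are dense in $L^2(\sigma(g),P_\theta)$.

\noindent Condition 3a. $\sigma(g)\ne\sigma(T)$.

\noindent Condition 3b. $\sigma(g,W)=\sigma(T)$.
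\medskip

\noindent Their main theorem states that such a $g$ is not a UMVUE. It leaves open whether the model has any nonconstant UMVUE, since a UMVUE need not satisfy these conditions.

For exponential families with polynomial constraints, the original Nile model among them, that question was settled by Kagan and Palamodov \cite{KP} and Unni \cite{Un}. For location families the closest work is that of Bondesson \cite{Bo}, from whom we take the idea of using Fourier analysis. He gave a criterion for one observation. For larger samples he showed that polynomials, and nonperiodic functions of the sample mean, are UMVUEs only for normal populations, and that $\theta$ has no UMVUE if the tails decrease fast enough. Takeuchi \cite{Ta} studied UMVUEs of $\theta$ under regularity assumptions. Nayak and Sinha \cite{NS} and Mandel \cite{Ma} used ancillaries to show that particular estimators are not UMVUEs.

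Here we prescribe neither the form of the estimator nor, except in Theorem \ref{th:theta}, the function estimated. Let $X_1,\dots,X_n$ be a sample from a density $f(x-\theta)$, $\theta\in\R$. Scale families on $(0,\infty)$ reduce to this case by taking logarithms. Call $f$ \emph{classical} if it is proportional to one of
\begin{equation}\label{eq:class}
e^{-y^2},\qquad e^{ay-e^y}\ \ (a>0),\qquad e^{-y}1_{\{y>0\}},\qquad\text{where } y=\beta x+\gamma,\ \beta\neq0 .
\end{equation}
These are the normal, log-gamma and exponential densities, and each has a complete sufficient statistic. Two further classes will appear, with $\sigma,\delta>0$ and $m\in\R$:
\begin{align}
f(x)&=P(x)\,e^{-(x-m)^2/2\sigma^2}, && P(x+\delta)=P(x), \label{eq:A}\\
f(x)&=\sum_{k\in\Z}q_k\,e^{-(x-m-k\delta)^2/2\sigma^2}, && q_k\in\R,\quad \sum|q_k|<\infty. \label{eq:B}
\end{align}

Theorem \ref{th:gen} describes what Conditions 1 and 2 alone imply in a one-parameter translation model. Theorem \ref{th:theta} shows, with no assumption on the density $f$, that $\theta$ has a UMVUE only if $f$ is classical. The main results are Theorems \ref{th:thr} and \ref{th:pos}. The first removes all four conditions for every density vanishing on a half-line. The second treats positive densities, where the exceptions are exactly the log-gamma densities and the classes \eqref{eq:A} and \eqref{eq:B}. It removes all four conditions when $f$ has power or exponential tails. For lighter tails it still requires either Conditions 1 and 2 or a growth bound, and we do not know whether this is necessary.

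\section{Ancillarity and UMVUEs in Translation Models}

A statistic $U$ is \emph{zero-mean} if $E_\theta U=0$ for all $\theta$. A statistic with finite variance for all $\theta$ is a UMVUE if and only if it is uncorrelated, for all $\theta$, with every zero-mean statistic of finite variance. A UMVUE is determined by its mean function. We call $g$ \emph{weakly optimal} if $E_\theta|g|<\infty$ and $E_\theta(gU)=0$ for all $\theta$ and all bounded zero-mean $U$.

In a \emph{translation model} one observes $(Z,W)$, where $W$ has a fixed law $\nu$ and, given $W=w$, the real variable $Z$ has density $f_w(z-\theta)$, $\theta\in\R$. A location sample is such a model, with $W=(X_2-X_1,\dots,X_n-X_1)$ and any $Z$ that is equivariant, meaning $Z(x+u\one)=Z(x)+u$ with $\one=(1,\dots,1)$. Write
\[
g_w(z)=g(z,w),\quad e_s(u)=e^{su},\quad L_w(s)=\int e_sf_w,\quad \varphi_w(t)=L_w(it),\quad \hat f(t)=\int e_{it}f ,
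\]
and let $\Phi(t)\in L^1(\nu)$ be the function $w\mapsto\varphi_w(t)$. Put $(h\star k)(\theta)=\int h(\theta+u)k(u)\,du$, so that $(h\star k)\star k'=h\star(k*k')$.

\begin{lem}\label{lem:basic}
(a) If a UMVUE $g$ satisfies Conditions 1 and 2, then $\arctan g$ is weakly optimal.

(b) If $g$ is weakly optimal, then for all real $\theta,t$ there is a number $c(\theta,t)$ such that
\begin{equation}\label{eq:basic}
\big(g_w\star e_{it}f_w\big)(\theta)=c(\theta,t)\,\varphi_w(t)\qquad\text{for $\nu$-a.e. }w .
\end{equation}
\end{lem}

\begin{proof}
Part (a) is Rao's argument \cite{Ra}, as used in \cite{KM}. If $U$ is bounded and zero-mean, then $g^kU$ is zero-mean by induction on $k$. Now approximate $\arctan g$ by polynomials in $g$.

For (b), let $\beta$ be bounded with $\int\beta\,\Phi(t)\,d\nu=0$. Then $\beta(W)e^{itZ}$ is zero-mean, so $\beta$ also annihilates the left side of \eqref{eq:basic}. Hence that side is a multiple of $\Phi(t)$.
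\end{proof}

The case $t=0$ of \eqref{eq:basic} is the relation $E_\theta(g\mid W)=E_\theta g$ on which \cite{KM} rests. We shall use all $t$. Note that \eqref{eq:basic} is preserved when each $g_w$ is replaced by $g_w\star\eta$ with a fixed $\eta$, whenever Fubini's theorem applies.

\begin{lem}\label{lem:elim}
Let $\Omega>0$ be continuous with $\Omega(u+v)\le\Omega(u)\Omega(v)$. Suppose that $g$ satisfies \eqref{eq:basic} and that, for a.e.\ $w$, $g_w$ is continuous, $g_w=O(\Omega)$ and $\int\Omega f_w<\infty$. Then there is a set $\mathcal W$ of full measure on which \eqref{eq:basic} holds for all $\theta,t$ simultaneously. For $w,w'\in\mathcal W$ and $s\in i\R$ we have $g_w\star\kappa=0$, where
\[
\kappa=L_{w'}(s)\,(e_sf_w)*f_{w'}-L_w(s)\,f_w*(e_sf_{w'}).
\]
The transform $\int e_\lambda\kappa$ of this kernel is
\begin{equation}\label{eq:D}
D(\lambda)=L_{w'}(s)L_{w'}(\lambda)L_w(s+\lambda)-L_w(s)L_w(\lambda)L_{w'}(s+\lambda).
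\end{equation}
\end{lem}

\begin{proof}
Discard the exceptional sets in \eqref{eq:basic} for rational $\theta$ and for a countable set of $t$ containing dense subsets of $\R$ and of $\{t:\Phi(t)=0\}$. By continuity, the remaining $w,w'$ satisfy
\[
\varphi_{w'}(t)\,(g_w\star e_{it}f_w)=\varphi_w(t)\,(g_{w'}\star e_{it}f_{w'})\qquad\text{for all }t,
\]
and $g_w\star e_{it}f_w=0$ whenever $\Phi(t)=0$. This proves the first claim. For the second, apply $\star f_{w'}$ to the displayed identity and use $g_{w'}\star f_{w'}=g_w\star f_w$.
\end{proof}

\section{Spectral Method and the Nile Problem}

Let $\Gamma$ be the set of $v\in\R$ for which there is a function $a(w)$ with $|a|=1$ and
\[
\C\,\Phi(t+v)=\C\,a\,\Phi(t)\qquad\text{for all }t .
\]
It is a subgroup of $\R$. Taking $t=0$ shows that $a$ is proportional to $\Phi(v)$. In particular, $|\varphi_w(v)|$ is a nonzero constant for each $v\in\Gamma$.

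For a continuous $h=O((1+|z|)^N)$, let $\spec h$ be the support of its Fourier transform, with the convention $\spec e_{iv}=\{v\}$. We use the following form of Wiener's lemma for Beurling algebras \cite{RS}: if $\int(1+|u|)^N|k(u)|\,du<\infty$, then
\begin{equation}\label{eq:wiener}
\spec h\cap\{\hat k\ne0\}\subset\spec(h\star k)\subset\spec h .
\end{equation}

\begin{lem}\label{lem:spec}
(a) If $\Gamma$ is dense, then almost all $f_w$ are translates of one density.

(b) Let $g$ be real and as in Lemma \ref{lem:elim}, with $\Omega=(1+|z|)^N$. Then $\spec g_w\subset\Gamma$ for $w\in\mathcal W$.

(c) If, in (b), the $g_w$ are bounded and $\Gamma=b\Z$ with $b\ge0$, then $g$ is a function of $e^{ibZ}/\varphi_W(b)$.
\end{lem}

\begin{proof}
(a) Take a countable dense subgroup of $\Gamma$ and a typical $w_0$. For a.e.\ $w$, the ratio $\varphi_w/\varphi_{w_0}$ is a character of this subgroup and is continuous at $0$. So it equals $e^{-ivA(w)}$, and by continuity $\varphi_w(v)=e^{-ivA(w)}\varphi_{w_0}(v)$ for all real $v$.

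(b) Let $v\in\spec g_w$. If $\varphi_w(t)=0$, then $g_w\star e_{it}f_w=0$, and \eqref{eq:wiener} gives $\varphi_w(t+v)=0$. The spectrum of a real function is symmetric, so $\varphi_w(t)$ and $\varphi_w(t+v)$ vanish together. In particular $\varphi_w(v)\ne0$. By \eqref{eq:wiener}, $\spec g_w=\spec c(\cdot,0)$, which does not depend on $w$.

For $v$ in this common spectrum, Lemma \ref{lem:elim} gives $D(iv)=0$. The choice $s=-iv$ yields $|\varphi_w(v)|=|\varphi_{w'}(v)|$. The choice $s=it$ shows that $\Phi(t+v)$ and $\Phi(v)\Phi(t)$ are linearly dependent. They vanish together, so $v\in\Gamma$.

(c) A bounded function with spectrum in $b\Z$ is constant if $b=0$, and periodic otherwise, with a Fourier series $\sum_k\gamma_k(w)e^{ikbz}$. By \eqref{eq:basic} at $t=0$, the product $\gamma_k(w)\varphi_w(kb)$ does not depend on $w$. Finally, $\Phi(kb)$ is a nonzero multiple of $\Phi(b)^k$.
\end{proof}

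\begin{thm}\label{th:gen}
In a translation model, either some statistic $Z+A(W)$ is sufficient and independent of $W$, or $\Gamma=b\Z$ with $b\ge0$. In the second case every UMVUE satisfying Conditions 1 and 2 is a function of $e^{ibZ}/\varphi_W(b)$, and hence is constant if $b=0$.
\end{thm}

\begin{proof}
If $\Gamma$ is dense, use Lemma \ref{lem:spec}(a) and the factorization theorem. Otherwise apply Lemmas \ref{lem:basic} and \ref{lem:spec}(c) to $(\arctan g_w)\star\eta$, and let $\eta$ run through an approximate identity.
\end{proof}

If $T=(Z,W)$ is minimal sufficient and $W$ is not degenerate, the first case is impossible. In the second case $g$ is periodic in $Z$ and so violates Condition 3b. Thus for these models Theorem \ref{th:gen} contains the theorem of \cite{KM}.

\medskip
\noindent\textbf{Example 1.} In the Nile problem take $Z=\frac12\log(\overline Y/\overline X)$, $W=\overline X\,\overline Y$ and the parameter $\log\theta$. Then $f_w(z)\propto\exp(-2n\sqrt w\cosh z)$. For $v\neq0$, $|\varphi_w(v)|$ is less than $1$ and tends to $1$ as $w\to\infty$. Hence $\Gamma=\{0\}$, and Conditions 1 and 2 already force a UMVUE to be constant, in agreement with \cite{KP}.

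\section{Location Families with an Arbitrary Density}

That a one-dimensional sufficient statistic leads to the densities \eqref{eq:class} is known under regularity assumptions; see Dynkin \cite{Dy}, Ferguson \cite{Fe} and Pfanzagl \cite{Pf}. We need a local version without such assumptions. It is proved in the Appendix.

\begin{lem}\label{lem:suff}
Let $n\ge2$. Suppose that for a.e.\ $x$ near $0\in\R^n$ the function $u\mapsto\prod_if(x_i+u)$ is a multiple of a translate of one fixed function. Then $f$ is classical.
\end{lem}

\begin{lem}\label{lem:gap}
In a location sample with $n\ge2$, let $Z$ be equivariant. Suppose that almost all $f_w$ have a finite mean, and that for each $t$ the function $w\mapsto\varphi_w'(t)$ is a multiple of $\Phi(t)$. Then $f$ is classical.
\end{lem}

\begin{proof}
By continuity in $t$, we have $\varphi_w'\varphi_{w'}=\varphi_w\varphi_{w'}'$ for all $w,w'$ in a set of full measure. Fix $\chi=\varphi_{w'}$, and let $t_0\le\infty$ be its first positive zero. Then $\varphi_w(t)=\chi(t)$ for $|t|\le t_0$ and a.e.\ $w$. The vector $Y=X-Z\one$ is a function of $W$, so
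\begin{equation}\label{eq:slab}
\prod_j\hat f(s_j)=\chi\Big(\sum_js_j\Big)\,Ee^{is\cdot Y}\qquad\text{when }\Big|\sum_js_j\Big|\le t_0 .
\end{equation}

Suppose $t_0<\infty$. On the hyperplane $\sum s_j=t_0$ we have $s\cdot Y=t_0Y_1+\sum_{j\ge2}s_j(X_j-X_1)$. There $Ee^{is\cdot Y}$ is the Fourier transform of the nonzero measure $e^{it_0Y_1}\nu$, so it is nonzero at some point $s^*$. If one coordinate of $s^*$ is decreased slightly, the right side of \eqref{eq:slab} is nonzero. Hence $\hat f(s_j^*)\ne0$ for all the other $j$. As $n\ge2$, this holds for every $j$, which contradicts \eqref{eq:slab} at $s^*$.

Thus $t_0=\infty$, almost all $f_w$ coincide, and Lemma \ref{lem:suff} applies.
\end{proof}

\begin{thm}\label{th:theta}
Let $f$ be any density and $n\ge2$. The parameter $\theta$, or any other nonconstant polynomial in $\theta$, has a UMVUE if and only if $f$ is classical.
\end{thm}

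\begin{proof}
A classical $f$ has all moments and a complete sufficient statistic, so every polynomial has a UMVUE.

Conversely, if $g$ is a UMVUE, so is $g(X+u\one)$. By taking differences we may assume that $E_\theta g=\theta$. Uniqueness gives $g(X+u\one)=g(X)+u$ a.s.\ for each $u$. By Fubini's theorem $g-X_1$ is a.s.\ a function of $W$, so $g$ has an equivariant version. With this version as $Z$, relation \eqref{eq:basic} reads $-i\varphi_w'(t)=c(0,t)\varphi_w(t)$. Apply Lemma \ref{lem:gap}.
\end{proof}

The next proof uses the theorem of Schwartz \cite{Sc}: every closed translation invariant subspace of $C(\R)$, in the topology of locally uniform convergence, is the closed span of the functions $u^je^{\lambda u}$, $\lambda\in\C$, that it contains.

\begin{thm}\label{th:thr}
Let $f$ be any density that vanishes on a half-line, and let $n\ge2$. A nonconstant UMVUE exists if and only if $f$ is exponential.
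\end{thm}

\begin{proof}
The exponential family has a complete sufficient statistic. Conversely, let $g$ be a nonconstant UMVUE. After a reflection and a shift, $0$ is the left endpoint of the support of $f$. Take $Z=X_1$.

\emph{Step 1: equations with compactly supported kernels.} Let $\pi(\theta)=e^{-\theta^2}/(1+E_\theta|g|)$. Then $\int|g_w|\,(f_w*\pi)<\infty$ for a.e.\ $w$. Since $f_w*\pi$ is continuous and positive, $g_w$ is locally integrable. Almost no $g_w$ is constant, for otherwise $E_\theta g=c(\theta,0)$ would be constant, and so would $g$.

For $\psi\in C_c(\R)$, let $k_\psi$ and $k'_\psi$ be the two marginals of $\psi(u+v)f_w(u)f_{w'}(v)$. They have compact support, because $f_w$ and $f_{w'}$ vanish on $(-\infty,0)$. By \eqref{eq:basic}, the functions
\[
(g_w(\theta+\cdot)f_w)*f_{w'}\quad\text{and}\quad f_w*(g_{w'}(\theta+\cdot)f_{w'})
\]
have the same Fourier transform for a.e.\ $(\theta,w,w')$. Integrating them against $\psi$ gives $g_w\star k_\psi=g_{w'}\star k'_\psi$ a.e. Therefore
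\begin{equation}\label{eq:mp}
g_w\star(k_\psi*k'_\chi-k_\chi*k'_\psi)=0,\qquad\psi,\chi\in C_c(\R).
\end{equation}
Fix a typical $w$, so that \eqref{eq:mp} holds for all $w'$ in a set of full measure. The continuous solutions of this whole system form a closed translation invariant subspace, which contains a nonconstant smoothing of $g_w$. By Schwartz's theorem it contains either $e_\lambda$ for some $\lambda\neq0$, or the function $u$.

\emph{Step 2: the conditional densities agree near their left endpoints.} Let $F_0,F_1$ be the translates of $f_w,f_{w'}$ whose supports begin at $0$. Let $V_0,V_1$ be independent with these densities, and put $V=V_0+V_1$.

If $e_\lambda$ solves \eqref{eq:mp}, the functionals $\psi\mapsto Ee^{\lambda V_j}\psi(V)$, $j=0,1$, are linearly dependent. Their ratio tends to $1$ as $\psi\ge0$ concentrates at $0$, so they are equal. If $u$ solves \eqref{eq:mp}, then $E(V_0-V_1)\psi(V)=\gamma E\psi(V)$ for a constant $\gamma$, and $\gamma=0$ for the same reason.

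Consider $R(s)=Ee^{sV_0}/Ee^{sV_1}$, which is meromorphic for $\re s<0$. In the first case $R(s+\lambda)=R(s)$. In the second case $R'=0$, and we set $\lambda=1$. Since $R$ is real on the real axis, $\bar\lambda$ is a period too. Inverting Laplace transforms gives
\[
E\big[(\eta(V_0)-\eta(V_1))\,\psi(V)\big]=0
\]
for every polynomial $\eta$ in $e_\lambda$ and $e_{\bar\lambda}$.

Put $\tau=1/|\lambda|$. The function $e_\lambda$ separates the points of $[0,2\tau]$. By the Stone--Weierstrass theorem, the last identity holds for all continuous $\eta$ when $\psi$ vanishes on $[2\tau,\infty)$. This means that $F_0(u)F_1(v)=F_1(u)F_0(v)$ a.e.\ on $\{u+v<2\tau\}$. So $F_1$ is a positive multiple of $F_0$ on $(0,\tau)$. Neither $F_0$ nor $\tau$ depends on $w'$.

\emph{Step 3: identification of $f$.} For $y\in\R^{n-1}$ put
\[
q_y(u)=\Big(f(u)\prod_if(u+y_i)\Big)^{1/n},
\]
and let $l(y)\ge0$ be the left endpoint of its support. By Step 2, for a.e.\ $y$ with $q_y\ne0$,
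\begin{equation}\label{eq:edge}
q_y(u)=C(y)\,H(u-l(y))\quad\text{a.e. on }(0,\tau),\qquad C(y)>0,
\end{equation}
where $H=F_0^{1/n}$. As $y\to0$, H\"older's inequality gives $q_y\to f$ in $L^1$, and so $l(y)\to0$. Hence $H$ is proportional to $f$ on $(0,\tau)$, and we may take $H=f$ in \eqref{eq:edge}.

Let $S=\{f>0\}$, and take $y$ small with $y_1>0$. By \eqref{eq:edge}, $1_S(u+\varepsilon)\ge1_S(u)$ a.e.\ on $(0,\tau-\varepsilon)$, where $\varepsilon=l(y)+y_1$ is positive and arbitrarily small. Thus $1_S$ is essentially nondecreasing on $(0,\tau)$, and so it equals $1$ there.

Let $(0,r)$, $r\ge\tau$, be the largest such interval on which $f>0$ a.e. For $y\in(0,r)^{n-1}$ we have $l(y)=0$, and \eqref{eq:edge} becomes
\[
\prod_i\frac{f(u+y_i)}{f(u)}=C(y)^n>0\quad\text{a.e. on }(0,\tau).
\]
Hence $f>0$ a.e.\ on $(0,r+\tau)$, which forces $r=\infty$. Fixing $y_2,\dots,y_{n-1}$, we obtain Pexider's equation $f(u+y_1)=C_1(y_1)C_2(u)$ a.e.\ on $(0,\tau)\times(0,\infty)$. Its positive integrable solutions are exponential.
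\end{proof}

\section{Location Families with a Positive Density}

We impose one condition on the density and one on the growth of the statistic.

\medskip
\noindent Condition 4. $f$ is positive and absolutely continuous, $\int|f'|<\infty$, and $\hat f$ does not vanish identically on any interval.

\medskip
\noindent Condition 5. $\int_{\R^n}g(x)^2\prod_i\omega(x_i)^{-2}\,dx<\infty$ for a weight $\omega$ of one of two kinds:
\begin{itemize}
\item[(p)] $\omega(x)=(1+|x|)^N$, where $N\ge0$ and $\omega f\in L^2$;
\item[(e)] $\omega(x)=e^{-a_-x}+e^{a_+x}$, where the limits $\alpha_\pm=\lim_{x\to\pm\infty}(-\log f(x))/|x|$ exist and $0<a_\pm<\alpha_\pm\le\infty$.
\end{itemize}

\begin{thm}\label{th:pos}
Let $n\ge3$ and let $f$ satisfy Condition 4. A nonconstant UMVUE satisfying either Conditions 1 and 2, or Condition 5, exists if and only if $f$ is log-gamma or has the form \eqref{eq:A} or \eqref{eq:B}.

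If $f(x)\asymp(1+|x|)^{-\gamma}$, or if $0<\alpha_\pm<\infty$, then every UMVUE satisfies Condition 5.
\end{thm}

The proof passes through the model of two observations, with $Z=(X_1+X_2)/2$ and $W=X_1-X_2$. Unless stated otherwise, $f_w$, $L_w$, $\Phi$ and $\Gamma$ now refer to that model. Put
\[
B_s(w)=\int e^{su}f(u+\tfrac w2)f(u-\tfrac w2)\,du,\qquad R_s(w)=\frac{B_s(w)}{B_s(0)},\qquad M(s)=\int e_sf .
\]
Then $L_w(s)=B_s(w)/B_0(w)$, and
\begin{equation}\label{eq:MM}
M(\tfrac s2+\xi)\,M(\tfrac s2-\xi)=\int e^{\xi w}B_s(w)\,dw .
\end{equation}
Under Condition 4, $f$ is bounded and uniformly continuous and $f'\in L^1$. Hence $x\mapsto\int e^{itu}\prod_{j\le k}f(x_j+u)\,du$ is $C^1$ for every $k\geq 2$. In particular $\varphi_w(t)$ is an even $C^1$ function of $w$. Also $\Phi(t)\ne0$ for all $t$, by \eqref{eq:MM} and the density of $\{\hat f\ne0\}$. In case (e), $B_s(w)$ is continuous in $w$ and analytic in the strip $J=\{-2\alpha_-<\re s<2\alpha_+\}$.

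The following three lemmas are proved in the Appendix. The first is a Tauberian statement of a standard type, obtained by Carleman's method \cite{Ca}.

\begin{lem}\label{lem:taub}
Let $p<0<q$ and let $h=O(e_p+e_q)$ be continuous. Suppose $h\star\kappa=0$ for a family of kernels whose transforms $\int e_\lambda\kappa$ converge absolutely in an open strip containing $\{p\le\re\lambda\le q\}$. Suppose that their common zeros in this closed strip form the set $ib\Z$, $b\ge0$, and that each of these is a simple zero of some transform. Then $h$ is periodic.
\end{lem}

\begin{lem}\label{lem:real}
Let $f$ satisfy Condition 4, with $0<\alpha_\pm\le\infty$. Let $\lambda\in J$ with $\re\lambda\ne0$. Suppose that for every $w$ there is $a(w)\ne0$ such that $R_{s+\lambda}(w)=a(w)R_s(w)$ as meromorphic functions of $s\in J\cap(J-\lambda)$. Then $f$ is classical or has the form \eqref{eq:A}.
\end{lem}

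\begin{lem}\label{lem:conv}
For a density \eqref{eq:A}, the statistic $\exp(\delta\sigma^{-2}\sum X_i)$ has all moments and is a UMVUE. For a density \eqref{eq:B}, the statistic $\cos(2\pi\delta^{-1}\sum X_i)$ is a UMVUE.
\end{lem}

\begin{proof}[Proof of Theorem \ref{th:pos}]
For the last assertion take $N=\gamma/2$, respectively $a_\pm=3\alpha_\pm/4$. Then $\omega^{-2}\le Cf$, so Condition 5 follows from $E_0g^2<\infty$.

Bounded statistics satisfy Conditions 1 and 2. Nonconstant bounded UMVUEs exist in the log-gamma case by completeness, and for \eqref{eq:B} by Lemma \ref{lem:conv}. For \eqref{eq:A} we have $\alpha_\pm=\infty$, so the UMVUE of Lemma \ref{lem:conv} satisfies Condition 5(e). This proves the ``if'' part.

Now let $g$ be a nonconstant UMVUE as in the theorem. If it satisfies Conditions 1 and 2, replace it by $\arctan g$; only weak optimality will be used. Assume that $f$ is neither classical nor of the form \eqref{eq:A}. We shall prove \eqref{eq:B}. By Lemmas \ref{lem:spec}(a) and \ref{lem:suff}, $\Gamma=b\Z$ with $b\ge0$. Write $\varphi_w(b)=\varphi_0(b)e^{-ibA(w)}$, where $A$ is real, even and $C^1$, and $A(0)=0$.

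\emph{Step 1: $g$ depends on $(x_1,x_2)$ only through $e^{ib(z+A(w))}$.} Put $x'=(x_3,\dots,x_n)$ and take $\beta\in C_c(\R^{n-2})$. If $U(X_1,X_2)$ is bounded and zero-mean, then so is $U\beta(X')/\prod_{i\ge3}f(X_i-\theta_0)$ for each fixed $\theta_0$. Testing $g$ against it at $\theta=\theta_0$ shows that $\int g\beta\,dx'$ is weakly optimal for two observations. Hence, for $\eta\in C_c^\infty(\R)$,
\[
G(x_1,x_2)=\iint g(x_1+u,x_2+u,x')\,\eta(u)\,\beta(x')\,du\,dx'
\]
satisfies \eqref{eq:basic}. Since $\beta$ and $\eta$ are arbitrary, Lemma \ref{lem:spec}(c) proves the claim once almost every $G_w$ is known to be bounded. This is clear for bounded $g$. Under Condition 5, the Cauchy--Schwarz inequality gives $G_w=O(\omega^2)$ and $\int\omega^2f_w<\infty$ for a.e.\ $w$. So Lemma \ref{lem:elim} applies with $\Omega=\omega^2$.

\emph{Case (p).} By Lemma \ref{lem:spec}(b), $\spec G_w\subset b\Z$. Fix $v\in b\Z$, and convolve with a Schwartz function that isolates this frequency. We obtain functions $P_w(z)e^{ivz}$ satisfying \eqref{eq:basic}, where $P_w$ is a polynomial of degree at most $2N$. By \eqref{eq:basic} at $t=0$, all $P_w$ have the same degree $k$, with leading coefficients proportional to $1/\varphi_w(v)$.

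Suppose $k\ge1$. Then $f_w$ has a finite mean. Applying $(d/dz-iv)^{k-1}$ gives a solution of \eqref{eq:basic} of the form $(z+A_1(w))e^{ivz}/\varphi_w(v)$. Since $v\in\Gamma$, it follows that
\[
-i\varphi_w'(t)+A_1(w)\varphi_w(t)=c(t)\varphi_w(t)\qquad\text{for all }t .
\]
At $t=0$ this shows that $A_1$ is real up to an additive constant, which we drop. Lemma \ref{lem:gap}, applied to $Z+A_1(W)$, makes $f$ classical, contrary to assumption. So the Fourier transform of $G_w$ is a sum of point masses on $b\Z$. Thus $G_w$ is periodic, and hence bounded.

\emph{Case (e).} Fix $w\in\mathcal W$, and consider the transforms \eqref{eq:D} for all $w'\in\mathcal W$ and $s\in i\R$. They vanish on $ib\Z$. Let $\lambda\in J$ be any common zero. By continuity and analyticity, $D(\lambda)=0$ for all real $w'$ and all $s\in J\cap(J-\lambda)$. Therefore $L_{w'}(\lambda)$ vanishes either for all $w'$ or for none. The first is impossible by \eqref{eq:MM}, since $M$ is analytic. So
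\[
R_{s+\lambda}(w')=\frac{L_{w'}(\lambda)}{L_0(\lambda)}\,R_s(w') .
\]
Lemma \ref{lem:real} forces $\lambda=iv$ with $v$ real. As in Lemma \ref{lem:spec}(b), $D(iv)=0$ shows that $|\Phi(v)|$ is constant. The last identity shows that $\Phi(t+v)$ and $\Phi(v)\Phi(t)$ are linearly dependent for a dense set of $t$, and hence for all $t$. Both are nonzero, so $v\in\Gamma=b\Z$.

If $iv$ were a multiple zero of all the transforms, logarithmic differentiation of \eqref{eq:D} would show that $(L_w'/L_w-L_{w'}'/L_{w'})(s+iv)$ is constant in $s$. Then each $f_{w'}$ would be a translate of $f_w$, and $f$ would be classical by Lemma \ref{lem:suff}. Thus Lemma \ref{lem:taub} applies, and $G_w$ is bounded.

\emph{Step 2: a smooth statistic with the same property.} Step 1 applies to every pair of coordinates. As $g$ is not constant, $b>0$. Put $\tau=2\pi/b$. Then $g$ is unchanged when $\tau$ is added to any two coordinates. Since $n\ge3$, it has period $2\tau$ in each coordinate separately. The periodization of $f$ is bounded, because $f'\in L^1$, so $E_\theta|g|$ is bounded in $\theta$. Hence, for $v\in(\pi/\tau)\Z$,
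\[
h(x)=\int_0^{2\tau}g(x+u\one)\,e^{-ivu}\,du
\]
is weakly optimal. It has the property of Step 1 in every pair of coordinates, and $h(x+u\one)=e^{ivu}h(x)$.

We can choose $v\neq0$ with $h\ne0$. Otherwise $g$ would be a function of the differences $x_i-x_1$, and so constant by \eqref{eq:basic}. Let $\tilde\varphi_w$ be the conditional characteristic function of $Z=X_1$ in the full sample. Relation \eqref{eq:basic} at $t=-v$ gives $h=c\,e^{ivx_1}\tilde\varphi_w(-v)$ with $c\ne0$. At $t=0$ it then shows that $|\tilde\varphi_w(v)|$ is constant. So $h$ has a $C^1$ version without zeros.

\emph{Step 3: $A=0$.} Put $\rho=\frac12+A'$, so that $\rho(w)+\rho(-w)=1$. Step 1 and the equivariance of $h$ give
\[
\rho(x_j-x_k)\,\partial_kh=\rho(x_k-x_j)\,\partial_jh\quad\text{for all } j,k,\qquad \sum_j\partial_jh=ivh\neq0 .
\]
At a point with $x_3=\dots=x_n$ we have $\partial_3h=\dots=\partial_nh$, so $(\partial_1h,\partial_2h,\partial_3h)\ne0$. The three linear equations for this vector therefore have zero determinant:
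\[
\rho(u)\rho(u')\rho(-u-u')=\rho(-u)\rho(-u')\rho(u+u'),\qquad u,u'\in\R .
\]
On the largest interval around $0$ where $0<\rho<1$, the ratio $\rho(u)/\rho(-u)$ satisfies Cauchy's equation. So $\rho(u)=e^{\gamma u}/(1+e^{\gamma u})$ there for some real $\gamma$, and by continuity the interval is $\R$. Consequently
\[
\partial_kh/h=iv\,e^{\gamma x_k}\Big/\sum_je^{\gamma x_j}.
\]
The left side is periodic in $x_k$, so $\gamma=0$ and $A=0$.

\emph{Step 4: identification of $f$.} Now $\Phi(t+b)=c(t)\Phi(t)$, where $c$ is continuous and has no zeros. Put $d=b/2$. By \eqref{eq:MM},
\[
\hat f(s_1+d)\hat f(s_2+d)=c(s_1+s_2)\hat f(s_1)\hat f(s_2).
\]
In particular $\hat f(d)^2=c(0)\neq0$ and $\hat f(s+d)\hat f(d)=c(s)\hat f(s)$. It follows that $c(s_1)c(s_2)=c(0)c(s_1+s_2)$ on the dense set where $\hat f(s_1)\hat f(s_2)\ne0$, and hence everywhere. Thus
\[
\hat f(s+d)=\hat f(d)\,e^{\zeta s}\hat f(s)\qquad\text{for some }\zeta\in\C .
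\]
Replace $s$ by $-s-d$ and conjugate. Comparing the two identities shows that $\zeta$ is real and $e^{\zeta d}=|\hat f(d)|^2<1$. So we may write $\zeta=-\sigma^2d$ and $\hat f(d)=e^{-\sigma^2d^2/2+imd}$, with $\sigma>0$.

The function $\hat f(s)e^{\sigma^2s^2/2-ims}$ then has period $d$. It is locally the Fourier transform of an integrable function, so its Fourier series converges absolutely. Fourier inversion gives \eqref{eq:B} with $\delta=2\pi/d$.
\end{proof}

\section{Some Applications and Counterexamples}

\noindent\textbf{Example 2.} Let $n\ge2$. By Theorem \ref{th:thr}, constants are the only UMVUEs in the location family of any density with bounded support. The same holds for shifted Pareto and lognormal populations, and for shifted gamma and Weibull populations with shape other than $1$, the remaining parameters being known. This covers $U(\theta-1,\theta+1)$ and, after taking logarithms, $U(\theta,\lambda\theta)$ with $\lambda>1$ known. Example 3 of \cite{KM} treats these two models through Conditions 1--3b.

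\medskip
\noindent\textbf{Example 3.} The Cauchy, Student, logistic and Laplace densities satisfy Condition 4 and have power or exponential tails. Their tails exclude the log-gamma form and \eqref{eq:A}. They do not extend to entire functions, which excludes \eqref{eq:B}. By Theorem \ref{th:pos}, for $n\ge3$ every UMVUE in these location families is constant.

\medskip
\noindent\textbf{Example 4.} Let $f$ be the density of $\frac12N(-1,1)+\frac12N(1,1)$, and let $n\ge2$. By Lemma \ref{lem:conv}, $\cos(\pi\sum X_i)$ is a bounded UMVUE. It is a periodic function of the sample mean, the exception allowed for in \cite{Bo}. On the other hand $\theta$ is estimable, and by Theorem \ref{th:theta} it has no UMVUE. So Condition 3b cannot in general be replaced by nonconstancy of $g$. The ``all or nothing'' alternative asserted for location families in Example 4 of \cite{KM} also fails here. It does hold in the settings of Theorem \ref{th:thr} and of Example 3 above.

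\medskip
\noindent\textbf{Example 5.} Let $f(x)\propto\exp(-x^2/2+\cos x)$ and $n\ge2$. The minimal sufficient statistic is $T=(\sum X_j,\sum e^{iX_j})$, and $W=e^{-i\overline X}\sum e^{iX_j}$ is a nondegenerate ancillary function of $T$. The statistic $g=\exp(2\pi\sum X_j)$ satisfies Conditions 1, 3a and 3b, and it is a UMVUE by Lemma \ref{lem:conv}. So Condition 2 cannot be dropped from the theorem of \cite{KM}.

That theorem also shows that $\arctan g$ is not a UMVUE. Thus Bahadur's description \cite{Ba} of the bounded UMVUEs by a $\sigma$-algebra does not extend to all UMVUEs of this smooth location family. Such an extension was discussed as a general hypothesis in \cite{KM2}.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lem:suff}]
By H\"older's inequality, $x\mapsto\prod_if(x_i+\cdot)^{1/n}$ is continuous into $L^1$, and it equals $f$ at $x=0$. The translates of a nonzero integrable function form a closed subset of $L^1$, parametrized homeomorphically by the shift. Take $x=(w,0,\dots,0)$ and $p=1/n$. We obtain, for every small $w$,
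\begin{equation}\label{eq:geo}
f(u+w)^pf(u)^{1-p}=C(w)\,f(u+d(w))\quad\text{for a.e. }u,
\end{equation}
with $C>0$ and $d$ continuous, and $d(0)=0$.

Let $S=\{f>0\}$. The closed semigroup $\{v:S+v\subset S\text{ a.e.}\}$ contains $-d(w)$ and $w-d(w)$. It has arbitrarily small nonzero elements, so it contains a half-line starting at $0$. Hence $S$ is a half-line or $\R$, up to a null set. If $S=(0,\infty)$, then $d(w)=0$ for $w>0$, and \eqref{eq:geo} shows that $f$ is exponential. Other half-lines are treated in the same way.

Let $S=\R$ and $\ell=\log f$. Since $f$ is integrable, $d\not\equiv0$. So there are an interval $I$ and a measurable choice of small $w(v)$ with $d(w(v))=v$ for $v\in I$. As $\ell\le f$, \eqref{eq:geo} gives
\[
(1-p)\,\ell(u-v)\ge\ell(u)-\text{const}-p\,f(u+w(v)-v).
\]
By Fubini's theorem the right side is integrable over $v\in I$ for a.e.\ $u$. Thus $\ell$ is locally integrable.

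Now take logarithms in \eqref{eq:geo}, differentiate in $u$, and expand in the sense of distributions:
\[
(pw-d)\,\ell''+\tfrac12(pw^2-d^2)\,\ell'''=O(|w|^3+|d|^3),\qquad d=d(w).
\]
Since $f$ is integrable, $\ell''\ne0$, and therefore $d=pw+O(w^2)$. Dividing by $w^2$ and letting $w\to0$ along a subsequence, we find that $\ell'''$ is a constant multiple of $\ell''$. The densities with this property are normal or log-gamma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:taub}]
If $b>0$, put $\tau=2\pi/b$. The $\tau$-periodization of each $\kappa$ vanishes, so
\[
\tilde\kappa(u)=\sum_{j\ge1}\kappa(u+j\tau)=-\sum_{j\le0}\kappa(u+j\tau)
\]
has the same exponential integrability as $\kappa$. Its transform is that of $\kappa$ divided by $e^{\tau\lambda}-1$. If $b=0$, put $\tau=1$ and $\tilde\kappa(u)=\int_u^\infty\kappa$, which divides the transform by $\lambda$. In both cases $H=h(\cdot+\tau)-h$ satisfies $H\star\tilde\kappa=0$, and the transforms $K(\lambda)=\int e_\lambda\tilde\kappa$ have no common zero in the closed strip. We show that $H=0$.

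Define $F(\lambda)=\int_0^\infty He_{-\lambda}$ for $\re\lambda>q$, and $F(\lambda)=-\int_{-\infty}^0He_{-\lambda}$ for $\re\lambda<p$. Integrating $H\star\tilde\kappa=0$ against $e_{-\lambda}$ over a half-line gives, just outside the strip on either side,
\[
F(\lambda)K(\lambda)=\int\tilde\kappa(y)\int_0^yH(u)\,e^{\lambda(y-u)}\,du\,dy .
\]
The right side and $K$ are bounded and analytic in a wider strip, of width $l$ say. As there is no common zero, $F$ extends to an entire function.

In the wider strip $F$ is a quotient of bounded analytic functions, so $\log|F|$ has a positive harmonic majorant. By Harnack's inequality, $\log|F|\le Ce^{\pi|\im\lambda|/l}$ in an intermediate strip, of width less than $l$. On the boundary of that strip and outside it, $F$ is bounded. By the Phragm\'en--Lindel\"of and Liouville theorems $F$ is constant. Since $F(+\infty)=0$, we get $F=0$ and $H=0$.
\end{proof}

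\begin{proof}[Proof of Lemma \ref{lem:real}]
The hypothesis is symmetric under $(\lambda,a)\mapsto(-\lambda,1/a)$, if we retain only that $J\cap(J-\lambda)\neq\emptyset$. After a reflection of $f$ we may thus assume that $\alpha_-\le\alpha_+$ and $\re\lambda>0$. If $\alpha_-<\infty$, then for real $s\in J$
\begin{equation}\label{eq:rate}
\lim_{|w|\to\infty}|w|^{-1}\log B_s(w)=-\min(\alpha_-+s/2,\ \alpha_+-s/2).
\end{equation}
Indeed, exponential upper bounds on $f$ give a concave piecewise linear exponent whose maximum is at $u=w/2$ or $u=-w/2$. Unit intervals around these points give the lower bound.

\emph{Case 1: $\alpha_+<\infty$.} We have $|B_s|\le B_{\re s}$. Take $s$ real and close to $-2\alpha_-$, with $B_{s+\lambda}(0)\ne0$. Then \eqref{eq:rate} gives $a(w)\to0$ as $|w|\to\infty$. Taking instead $s+\lambda$ real and close to $2\alpha_+$, with $B_s(0)\neq0$, gives $|a(w)|\to\infty$. So this case does not occur.

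From now on $\alpha_+=\infty$. Put $\mu=2\re\lambda$. The hypothesis and its conjugate give
\begin{equation}\label{eq:per}
R_{s+\mu}(w)=|a(w)|^2R_s(w),\qquad s\in J .
\end{equation}
For real $s$, the Cauchy--Schwarz inequality gives $0<R_s\le1$. Iterating \eqref{eq:per} shows that $|a|\le1$.

\emph{Case 2: $\alpha_-=\infty$.} We can also iterate backwards, so $|a|=1$. By \eqref{eq:MM}, the product
\[
\frac{M(s_1+\mu/2)}{M(s_1)}\cdot\frac{M(s_2+\mu/2)}{M(s_2)}
\]
depends only on $s_1+s_2$. Hence $M(s+\mu/2)=Ce^{\delta s}M(s)$, and $\delta>0$ because $\log M$ is strictly convex. This says that $e^{\mu x/2}f(x)=Cf(x-\delta)$, which is \eqref{eq:A} with $\sigma^2=2\delta/\mu$ and a suitable $m$.

\emph{Case 3: $\alpha_-<\infty$.} Write $|a|^2=R_\mu/R_0=e^{-\mu I/2}$. The function $I\ge0$ is even, with $I(0)=0$. It is $C^1$, because $f'\in L^1$ and $f$, $e_\mu f$ are bounded and uniformly continuous. By \eqref{eq:rate}, $I(w)/|w|\to1$. For $|\xi|<1$ put $I^*(\xi)=\max_w(\xi w-I(w))$, and let $\Lambda=\log M$.

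We first show that $I^*$ is differentiable. For $s>0$, \eqref{eq:per} gives $R_{2s}=e^{-(s-r)I}R_{2r}$ with some $r\in[0,\mu/2)$. By \eqref{eq:MM} and Laplace's method,
\[
s^{-1}\big[\Lambda(s+s\xi)+\Lambda(s-s\xi)-2\Lambda(s)\big]\to I^*(\xi)\qquad(s\to\infty).
\]
So the nonnegative convex functions $y\mapsto s^{-1}[\Lambda(sy)-\Lambda(s)-s\Lambda'(s)(y-1)]$ are locally uniformly bounded on $(0,2)$. A subsequence converges to a convex function $K$, and
\[
K(y+y\xi)+K(y-y\xi)-2K(y)=y\,I^*(\xi),\qquad0<y<1,\ |\xi|<1 .
\]
For a given $\xi$ we can choose $y$ such that $K$ is differentiable at both points $y\pm y\xi$. Hence $I^*$ is differentiable at $\xi$.

It follows that the maximum defining $I^*(\xi)$ is attained at a single point $w_\xi$, which is odd and continuous in $\xi$. Since $I'(w_\xi)=\xi$ and $I'(0)=0$, the points $w_\xi$ fill a neighborhood of $0$.

Fix $r>0$ and a real $t$ with $B_{r+it}(0)\ne0$. Let $X_1,X_2$ be independent, with densities proportional to $f(x)\exp\{\frac12(r+k\mu(1\pm\xi))x\}$. Then $W=X_1-X_2$ has density proportional to $e^{k\mu(\xi w-I(w))/2}R_r(w)$, so $W\to w_\xi$ in probability as $k\to\infty$. By independence, $|Ee^{itZ}|=|Ee^{itW/2}|\to1$. On the other hand, \eqref{eq:per} gives
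\[
Ee^{itZ}=E\,\frac{B_{r+k\mu+it}(W)}{B_{r+k\mu}(W)}=C_k\,E\,\frac{B_{r+it}(W)}{B_r(W)},
\]
where $C_k$ does not depend on $\xi$. Comparison with $\xi=0$ yields $|R_{r+it}(w_\xi)|=R_r(w_\xi)$.

A meromorphic function on a half-plane whose modulus depends only on $\re s$ has the form $Ce^{\gamma s}$ with $\gamma$ real. So $f_w$ is a translate of $f_0$ for all small $w$, and $f$ is classical by Lemma \ref{lem:suff}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:conv}]
For \eqref{eq:A}, the $k$th power of the statistic $g$ in question is a constant multiple of $dP_{\theta+k\delta}/dP_\theta$. So $g$ has all moments, and $E_\theta(gU)$ is a multiple of $E_{\theta+\delta}U=0$ for every zero-mean $U$.

For \eqref{eq:B}, put $d=2\pi/\delta$ and $G_x(\zeta)=e^{n\zeta^2/2\sigma^2}\prod_jf(x_j-\zeta)$. This function is entire in $\zeta$, the integral $\int|G_x(\zeta)|\,dx$ is locally bounded, and
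\begin{equation}\label{eq:cyl}
G_x(\zeta+i\sigma^2d)=e^{id\sum_j(x_j-m)}\,G_x(\zeta).
\end{equation}
Let $U$ be zero-mean with finite variance for all $\theta$. It suffices to show that $\int|U(x)G_x(\zeta)|\,dx$ is locally bounded. For then $\int U(x)G_x(\zeta)\,dx$ is entire and vanishes on $\R$, hence everywhere, and \eqref{eq:cyl} gives $E_\theta(Ue^{id\sum X_j})=0$.

The function $E_\theta U^2$ is finite and lower semicontinuous. By Baire's theorem it is bounded on a nondegenerate compact interval $\Delta$. By \eqref{eq:cyl}, $\log|G_x|$ is subharmonic on the cylinder $\C/i\sigma^2d\,\Z$. Consider the domain $\{|\re\zeta|<r\}\setminus\Delta$ in this cylinder. The cylinder is recurrent, so the harmonic measure of $\Delta$ tends to $1$ as $r\to\infty$, locally uniformly in $\zeta$.

Given a compact set of $\zeta$, fix $r$ so that this harmonic measure is at least $1/2$ there. The harmonic measure at $\zeta$ can then be written as $(\pi_1+\pi_2)/2$, where $\pi_1,\pi_2$ are probability measures and $\pi_1$ is carried by $\Delta$. Subharmonicity and Jensen's inequality give
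\[
|G_x(\zeta)|\le\Big(\int|G_x|\,d\pi_1\Big)^{1/2}\Big(\int|G_x|\,d\pi_2\Big)^{1/2}.
\]
By the Cauchy--Schwarz inequality,
\[
\Big(\int|U\,G_x(\zeta)|\,dx\Big)^2\le\sup_{\theta\in\Delta}\int U^2G_x(\theta)\,dx\cdot\sup_{|\re\zeta'|\le r}\int|G_x(\zeta')|\,dx<\infty .\qedhere
\]
\end{proof}

\end{document}
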